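\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\as}{\quad\text{a.s.}}

\begin{document}
\title{\bf A short proof of the logarithmic averaging theorems for a stable
Gaussian autoregressive process in the real case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaabane and Fathallah identify the parameters of a stable Ornstein--Uhlenbeck
process from the fluctuations of its least squares estimator, with and without
weighting. We prove their five theorems by one short argument, which uses only
It\^o's formula, the Brownian time change, the Brownian law of the iterated
logarithm and the ergodic theorem. Their four hypotheses on the observations are
removed, every weight exponent in $(1/2,1)$ is covered, and some constants and
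normalizations are corrected.
\begin{center}
{\bf Une preuve courte des th\'eor\`emes de moyennisation logarithmique pour un
processus autor\'egressif gaussien stable r\'eel}\\[4pt]
{\bf R\'esum\'e}
\end{center}
Un m\^eme argument \'el\'ementaire donne les cinq th\'eor\`emes de Chaabane et
Fathallah, avec ou sans pond\'eration, sans hypoth\`ese suppl\'ementaire sur les
observations. Certaines constantes et normalisations sont rectifi\'ees.

\medskip\noindent
{\bf Keywords:} martingale; weighting; almost sure central limit theorem;
quadratic strong law; law of the iterated logarithm.
\end{abstract}

\section{Introduction}

Our aim is a short and self-contained proof of the identification theorems of
Chaabane and Fathallah \cite{CF}. The observed process solves
\begin{equation}\label{model}
dX_t=\theta X_t\,dt+\sigma\,dB_t,\qquad X_0=0,
\end{equation}
where $B$ is a standard real Brownian motion, $\theta<0$ and $\sigma\neq0$. We
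write $a=|\theta|$. For the weight
\[
\omega_t=t^{-\alpha/2}\exp\Big\{\frac{t^{1-\alpha}}{2(1-\alpha)}\Big\},
\qquad \frac12<\alpha<1,
\]
put $P_t=\int_0^t\omega_sX_s^2\,ds$ and $U_t=\int_0^t\omega_s\,ds$. The weighted
least squares estimator and its average are
\[
\tilde\theta_t=\frac1{P_t}\int_0^t\omega_sX_s\,dX_s,\qquad
\bar\theta_t=\frac1t\int_1^t\tilde\theta_s\,ds .
\]
The choice $\omega=1$ gives the ordinary estimator
$\widehat\theta_t=\zeta_t^{-1}\int_0^tX_s\,dX_s$, where
$\zeta_t=\int_0^tX_s^2\,ds$.

In \cite{CF}, estimators of both parameters are built from the squared deviations
$(\tilde\theta_s-\bar\theta_t)^2$. The proofs invoke five general theorems on
logarithmic averages of martingales: an almost sure central limit theorem, two
quadratic strong laws, a central limit theorem and a law of the iterated
logarithm. These are applied once without the weight and once with it, under
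hypotheses (H1)--(H4) on the speed at which $\zeta_t/t$ converges. For that general
theory see Chaabane \cite{C}, and Chaabane and Kebaier \cite{CK}, who also allow
jumps and vector values. C\'enac and Es-Sebaiy \cite{CE} prove an almost sure
central limit theorem for the unweighted estimator under fractional noise.

We use none of these theorems. Three observations replace them.
\begin{itemize}
\item[$\ast$] The unweighted case is the case $\alpha=1$, so one proof serves for
both.
\item[$\ast$] It\^o's formula for $X^2$ gives directly the one estimate on the
observations that is needed. This removes (H1)--(H4).
\item[$\ast$] The integrated squared error is, up to a negligible term, a
deterministic function plus a martingale whose bracket is equivalent to an ergodic
integral. The quadratic laws and both rates are read from this expansion.
\end{itemize}
The individual devices are known. The passage from logarithmic averages to ergodic
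averages of $e^{-u/2}W(e^u)$ is classical; see Brosamler \cite{B}, Lacey and
Philipp \cite{LP}, and Cs\"org\H{o} and Horv\'ath \cite{CH}. Identity (\ref{ito})
below is the scalar continuous case of the ``relation fondamentale'' of \cite{CK},
where a rate condition like that of Lemma \ref{lem} appears as a hypothesis.
Identity (\ref{avg}) is an exact form of the decomposition used in \cite{CF} for
the averaged estimator.

Section 2 states the results and Section 3 collects the tools. The theorems are
proved in Section 4, and the only lemma in the appendix.

\section{Statement of the main results}

The theorems are numbered as in \cite{CF}. Limits are taken as $t\to\infty$, and
$\Longrightarrow$ denotes weak convergence.

\subsection{The case without weighting $(\omega=1)$}

Here $\bar\theta_t$ may be the average of $\widehat\theta$ or of any of the
weighted estimators.

\begin{theo}\label{t1}
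Let $X$ be given by {\rm(\ref{model})}.
\begin{enumerate}
\item Almost sure central limit theorem:
\[
\frac1{\log t}\int_1^t\delta_{\sqrt s(\widehat\theta_s-\theta)}\,\frac{ds}s
\Longrightarrow\N(0,2a)\as
\]
\item Quadratic strong laws: almost surely,
\begin{align*}
\text{i)}\quad&\frac1{\log t}\int_1^t\frac{\zeta_s^2}{s^2}
(\widehat\theta_s-\theta)^2\,ds\longrightarrow\frac{\sigma^4}{2a},\\
\text{ii)}\quad&\hat\sigma_t^2:=\frac1{\log t}\int_1^t
(\widehat\theta_s-\bar\theta_t)^2X_s^2\,ds\longrightarrow\sigma^2,\\
\text{iii)}\quad&\check\theta_t:=\frac1{2\log t}\int_1^t
(\widehat\theta_s-\bar\theta_t)^2\,ds\longrightarrow a.
\end{align*}
\end{enumerate}
\end{theo}

\begin{theo}\label{t2}
The estimator $\check\theta_t$ satisfies the following.
\begin{enumerate}
\item Logarithmic central limit theorem:
\[
\sqrt{\log t}\,(\check\theta_t-a)\Longrightarrow\N(0,4a^2).
\]
\item Logarithmic law of the iterated logarithm:
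\[
\limsup_{t\to\infty}\sqrt{\frac{\log t}{\log\log\log t}}\;|\check\theta_t-a|
=2a\sqrt2\as
\]
\end{enumerate}
\end{theo}

\subsection{The case with weighting}

In the next three theorems $\alpha$ is any number in $(1/2,1)$.

\begin{theo}\label{t3}
Almost surely,
\[
\tilde\theta_t-\theta=O\bigg(\sqrt{\frac{\log t}{t^\alpha}}\bigg),\qquad
\bar\theta_t-\theta=O\bigg(\sqrt{\frac{\log\log t}{t}}\bigg).
\]
\end{theo}

\begin{theo}\label{t4}
Let $X$ be given by {\rm(\ref{model})}.
\begin{enumerate}
\item Almost sure central limit theorem:
\[
\frac{1-\alpha}{t^{1-\alpha}}\int_1^t
\delta_{s^{\alpha/2}(\tilde\theta_s-\theta)}\,\frac{ds}{s^\alpha}
\Longrightarrow\N(0,a/2)\as
\]
\item Quadratic strong laws: almost surely,
\begin{align*}
\text{i)}\quad&\frac{1-\alpha}{t^{1-\alpha}}\int_1^t\frac{P_s^2}{U_s^2}
(\tilde\theta_s-\theta)^2\,ds\longrightarrow\frac{\sigma^4}{8a},\\
\text{ii)}\quad&\tilde\sigma_t^2:=\frac{4(1-\alpha)}{t^{1-\alpha}}\int_1^t
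(\tilde\theta_s-\bar\theta_t)^2X_s^2\,ds\longrightarrow\sigma^2,\\
\text{iii)}\quad&\breve\theta_t:=\frac{2(1-\alpha)}{t^{1-\alpha}}\int_1^t
(\tilde\theta_s-\bar\theta_t)^2\,ds\longrightarrow a.
\end{align*}
\end{enumerate}
\end{theo}

\begin{theo}\label{t5}
The estimator $\breve\theta_t$ satisfies the following.
\begin{enumerate}
\item Logarithmic central limit theorem:
\[
t^{(1-\alpha)/2}(\breve\theta_t-a)\Longrightarrow\N\big(0,4a^2(1-\alpha)\big).
\]
\item Logarithmic law of the iterated logarithm:
\[
\limsup_{t\to\infty}\sqrt{\frac{t^{1-\alpha}}{\log\log t^{1-\alpha}}}\;
|\breve\theta_t-a|=2a\sqrt{2(1-\alpha)}\as
\]
\end{enumerate}
\end{theo}

\paragraph{Comparison with \cite{CF}.}
Besides dropping (H1)--(H4), we extend Theorem \ref{t5} to all $\alpha>1/2$;
hypothesis (H4) requires $\alpha>5/6$. The printed statements also need four
corrections. The last three are forced, since the limits proved here are
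incompatible with the printed ones.
\begin{enumerate}
\item[(a)] Integrals of the estimators start at $1$ instead of $0$. Near $0$ the
measure $ds/s$ has infinite mass and, by Brownian scaling, the estimators are of
order $1/s$. Any other positive starting point gives the same results.
\item[(b)] The limits involve $|\theta|$ where \cite{CF} prints $\theta$, and
$\theta=0$ must be excluded. Thus $\theta$ is estimated by $-\check\theta_t$ and
$-\breve\theta_t$.
\item[(c)] In the two laws of the iterated logarithm, the printed factors $\log t$
and $t^{1-\alpha}$ must be replaced by their square roots.
\item[(d)] One has $U_t^{-2}\int_0^t\omega_s^2\,ds\sim t^{-\alpha}/4$, and the
factor $1/4$ is missing from property $(P_4)$ of \cite{CF}. The printed variance in
Theorem \ref{t4} and the printed limit in i) must therefore be divided by $4$, and
the printed $\breve\theta_t$ multiplied by $4$. Their $\tilde\sigma_t^2$ already
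has the right factor.
\end{enumerate}

\section{The tools of the proofs}

From now on $1/2<\alpha\le1$. Set
\[
\tau_t=\frac{t^{1-\alpha}}{1-\alpha},\quad\kappa=2\quad\text{if }\alpha<1;
\qquad\qquad
\tau_t=\log t,\quad\kappa=1\quad\text{if }\alpha=1.
\]
In both cases
\[
d\tau_t=t^{-\alpha}dt,\qquad \omega_t=t^{-\alpha/2}e^{\tau_t/2},\qquad
\omega_t^2\,dt=d(e^{\tau_t}).
\]
For $\alpha=1$ this means $\omega=1$, so that $\tilde\theta=\widehat\theta$,
$P=\zeta$ and $U_t=t$. The weight is nondecreasing on $[1,\infty)$, because
$2\omega_t'/\omega_t=t^{-\alpha}-\alpha/t\geq0$ there.

Let $m=\sigma^2/(2a)$. Dividing $X$ by $\sqrt m$ does not change the estimators of
$\theta$. Changing also the sign of $B$ if necessary, we assume that
$\sigma=\sqrt{2a}$. To return to the general case, multiply the limits in i) by
$m^2$ and those in ii) by $m$. The symbols $O$, $o$ and $\sim$ are meant almost
surely, with random constants.

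We use three standard facts.

\medskip\noindent{\bf (A) Time change} \cite[Chapters II and V]{RY}.
A continuous local martingale $N$ starting from $0$ equals $W(\langle N\rangle)$
for a Brownian motion $W$, possibly on an enlarged space. Let $b_t\to\infty$ be
deterministic. If $\langle N\rangle_t=O(b_t)$, the law of the iterated logarithm
for $W$ gives $N_t=O(\sqrt{b_t\log\log b_t})$. If $\langle N\rangle_t\sim b_t$,
then
\[
\frac{N_t}{\sqrt{b_t}}\Longrightarrow\N(0,1),\qquad
\limsup_{t\to\infty}\frac{|N_t|}{\sqrt{2b_t\log\log b_t}}=1\as
\]
The first limit holds because $(N_t-W(b_t))/\sqrt{b_t}\to0$ in probability, by
scaling. The second is again the law of the iterated logarithm for $W$.

\medskip\noindent{\bf (B) Ergodic theorem} \cite[Chapter 10]{K}.
The Gaussian process $Y_u=e^{-u/2}W(e^u)$, $u\in\mathbb R$, has covariance
$e^{-|u-v|/2}$, so it is stationary and ergodic. For every integrable functional
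$F$ of its path, $T^{-1}\int_0^TF(Y_{u+\cdot})\,du\to\E F(Y)$ a.s.\ as
$T\to\infty$.

\medskip\noindent{\bf (C) Abel's inequality.}
If $w$ is positive, nondecreasing and $C^1$, and $S$ is a continuous
semimartingale, integration by parts gives
\[
\Big|\int_1^tw_s\,dS_s\Big|\le2w_t\sup_{1\le s\le t}|S_s|.
\]

Now introduce
\[
M_t=\int_0^t\omega_sX_s\,dB_s,\qquad
A_t=\langle M\rangle_t=\int_0^t\omega_s^2X_s^2\,ds,\qquad
Z_t=e^{-\tau_t/2}M_t .
\]
The following lemma is proved in the appendix.

\begin{lemm}\label{lem}
There is $\gamma>1/2$ such that
\[
A_t=e^{\tau_t}\big(1+O(\tau_t^{-\gamma})\big),\qquad
P_t=\kappa\,t^{\alpha/2}e^{\tau_t/2}\big(1+O(\tau_t^{-\gamma})\big),\qquad
P_t\sim U_t .
\]
In particular, taking $\alpha=1$, we have $\zeta_t\sim t$.
\end{lemm}

The lemma and (A) give $Z_t=O(\sqrt{\log\tau_t})$. Put $c=\sigma/\kappa$ and define
the normalized error
\[
\xi_t=t^{\alpha/2}(\tilde\theta_t-\theta)/c .
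\]
By (\ref{model}), $\tilde\theta_t-\theta=\sigma M_t/P_t$. Hence
$\xi_t=Z_t(1+O(\tau_t^{-\gamma}))$, and since $\gamma>1/2$,
\begin{equation}\label{xi}
\xi_t=Z_t+o(\tau_t^{-1/2}),\qquad \xi_t^2=Z_t^2+o(\tau_t^{-1/2}).
\end{equation}

\section{Proofs of the main results}

We begin with Theorem \ref{t3}, including the case $\alpha=1$, because it controls
the centring in the other theorems.

\subsection*{Proof of Theorem \ref{t3}}

The first bound follows from $\xi_t=O(\sqrt{\log\tau_t})$. For the second, multiply
$dZ_s=-\frac12Z_s\,d\tau_s+s^{-\alpha/2}X_s\,dB_s$ by $2s^{\alpha/2}$ and
integrate:
\begin{equation}\label{avg}
\int_1^ts^{-\alpha/2}Z_s\,ds=2\int_1^tX_s\,dB_s-2\int_1^ts^{\alpha/2}\,dZ_s .
\end{equation}
The first term on the right is $O(\sqrt{t\log\log t})$ by (A), since
$\zeta_t\sim t$. The second is
$O(\sqrt{t^\alpha\log\tau_t})=O(\sqrt{t\log\log t})$ by (C). By (\ref{xi}),
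replacing $Z$ by $\xi$ changes the integrand on the left by
$o(s^{-\alpha/2}\tau_s^{-1/2})=o(s^{-1/2})$. Therefore
\begin{equation}\label{centre}
\int_1^t(\tilde\theta_s-\theta)\,ds=O\big(\sqrt{t\log\log t}\big),\qquad
\bar\theta_t-\theta=O\bigg(\sqrt{\frac{\log\log t}t}\bigg).
\end{equation}
\hfill$\square$

\subsection*{Proof of Theorems \ref{t1} and \ref{t4}}

Write $M=W(A)$ as in (A), and let $Y$ be the process associated with $W$ in (B).
Then $M_t/\sqrt{A_t}=Y_{\log A_t}$, and $\log A_t-\tau_t\to0$ by Lemma \ref{lem}.

\medskip\noindent{\bf 1.}
We have $Z_t=e^{h/2}Y_{\tau_t+h}$ with $h=\log A_t-\tau_t$. For $\varepsilon>0$ put
\[
D_u^\varepsilon=\sup_{|h|\le\varepsilon}\big|e^{h/2}Y_{u+h}-Y_u\big| .
\]
By (\ref{xi}), $|\xi_s-Y_{\tau_s}|\le D^\varepsilon_{\tau_s}+\varepsilon$ for all
large $s$. So (B) gives
\[
\limsup_{t\to\infty}\frac1{\tau_t}\int_1^t|\xi_s-Y_{\tau_s}|\,d\tau_s
\le\E\sup_{|h|\le\varepsilon}|W(e^h)-W(1)|+\varepsilon\as
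\]
The right side tends to $0$ with $\varepsilon$ by dominated convergence, so the
left side vanishes. Using (B) again, for each bounded Lipschitz function $f$,
\[
\frac1{\tau_t}\int_1^tf(\xi_s)\,d\tau_s
=\frac1{\tau_t}\int_{\tau_1}^{\tau_t}f(Y_u)\,du+o(1)\longrightarrow\E f(Y_0)\as
\]
Countably many such $f$ determine weak convergence. This proves part 1, because
$cY_0$ has law $\N(0,2a/\kappa^2)$.

\medskip\noindent{\bf 2.}
Let $L_t=\int_1^te^{-\tau_s}M_s\,dM_s$. By Lemma \ref{lem}, the substitution
$u=\log A_s$ and (B),
\begin{equation}\label{bracket}
\langle L\rangle_t=\int_1^t\frac{M_s^2}{e^{2\tau_s}}\,dA_s
\sim\int_1^t\frac{M_s^2}{A_s^2}\,dA_s
=\int_{\log A_1}^{\log A_t}Y_u^2\,du\sim\tau_t .
\end{equation}
In particular $L_t=o(\tau_t)$ by (A).

Put $G=e^{-\tau}(M^2-A)$. Since $d(M^2-A)=2M\,dM$, we have
$dG=-G\,d\tau+2\,dL$, that is,
\begin{equation}\label{ito}
\int_1^tG_s\,d\tau_s=2L_t-G_t+G_1 .
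\end{equation}
By Lemma \ref{lem} and (\ref{xi}),
$G_s=Z_s^2-e^{-\tau_s}A_s=\xi_s^2-1+o(\tau_s^{-1/2})$, and $G_t=O(\log\tau_t)$. As
$(\tilde\theta_s-\theta)^2ds=c^2\xi_s^2\,d\tau_s$, identity (\ref{ito}) becomes
\begin{equation}\label{main}
\int_1^t(\tilde\theta_s-\theta)^2\,ds
=c^2\big(\tau_t+2L_t+o(\sqrt{\tau_t})\big).
\end{equation}

i) The right side of (\ref{main}) is equivalent to $c^2\tau_t$, and $P_s/U_s\to1$.
The limit in i) is therefore $c^2$. In the original scale it is
$m^2c^2=\sigma^4/(2a\kappa^2)$.

ii) We have $d\langle L\rangle_s=Z_s^2X_s^2\,d\tau_s$ and $\xi_s=Z_s(1+o(1))$. So
(\ref{bracket}) gives
\[
\int_1^t(\tilde\theta_s-\theta)^2X_s^2\,ds
=c^2\int_1^t\xi_s^2X_s^2\,d\tau_s\sim c^2\tau_t .
\]
By (\ref{centre}), $(\bar\theta_t-\theta)^2\zeta_t=O(\log\log t)=o(\tau_t)$. The
triangle inequality in $L^2([1,t],X_s^2ds)$ then allows us to replace $\theta$ by
$\bar\theta_t$ on the left. The limit in ii) is $\kappa^2c^2=2a$, which is
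$2am=\sigma^2$ in the original scale.

iii) Replacing $\theta$ by $\bar\theta_t$ changes the left side of (\ref{main}) by
\[
(t-1)(\bar\theta_t-\theta)^2
-2(\bar\theta_t-\theta)\int_1^t(\tilde\theta_s-\theta)\,ds .
\]
By (\ref{centre}) this is $O(\log\log t)=o(\sqrt{\tau_t})$. Since
$\kappa^2c^2=2a$, we obtain
\begin{equation}\label{final}
\frac{\kappa^2}{2\tau_t}\int_1^t(\tilde\theta_s-\bar\theta_t)^2\,ds
=a+\frac{2aL_t+o(\sqrt{\tau_t})}{\tau_t}.
\end{equation}
The left side is $\check\theta_t$ if $\alpha=1$ and $\breve\theta_t$ if $\alpha<1$.
The right side tends to $a$.

\medskip
The only property of $\bar\theta_t$ used here is its bound in (\ref{centre}), so
the average may be formed with any of the weights.\hfill$\square$

\subsection*{Proof of Theorems \ref{t2} and \ref{t5}}

Let $T_t$ be the left side of (\ref{final}), so that
$\sqrt{\tau_t}\,(T_t-a)=2aL_t/\sqrt{\tau_t}+o(1)$. Since
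$\langle L\rangle_t\sim\tau_t$, fact (A) gives
\[
\sqrt{\tau_t}\,(T_t-a)\Longrightarrow\N(0,4a^2),\qquad
\limsup_{t\to\infty}\sqrt{\frac{\tau_t}{\log\log\tau_t}}\;|T_t-a|=2a\sqrt2\as
\]
With $\tau_t=\log t$ this is Theorem \ref{t2}. With
$\tau_t=t^{1-\alpha}/(1-\alpha)$ it is Theorem \ref{t5}.\hfill$\square$

\section{Appendix}

\subsection*{Proof of Lemma \ref{lem}}

Choose $\gamma\in(1/2,1)$ with $\gamma(1-\alpha)<\alpha/2$. This is possible
because $\alpha>1/2$, and it ensures that
$t^{-\alpha/2}\log t=O(\tau_t^{-\gamma})$.

The martingale $e^{at}X_t$ has bracket $e^{2at}-1$, so $X_t^2=O(\log t)$ by (A).
For $k=1,2$, It\^o's formula for $X^2$ gives
\[
2a\int_1^t\omega_s^k(X_s^2-1)\,ds
=2\sigma\int_1^t\omega_s^kX_s\,dB_s-\int_1^t\omega_s^k\,d(X_s^2).
\]
The last integral is $O(\omega_t^k\log t)$ by (C). The integral with respect to $B$
has bracket at most
\[
\omega_t^{2k-2}\,\sup_{s\le t}X_s^2\,\int_1^t\omega_s^2\,ds
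=O\big(t^\alpha\omega_t^{2k}\log t\big).
\]
The iterated logarithm of $t^\alpha\omega_t^{2k}\log t$ is $O(\log t)$, so by (A)
this integral is $O(t^{\alpha/2}\omega_t^k\log t)$. Consequently
\begin{equation}\label{est}
\int_0^t\omega_s^kX_s^2\,ds
=\int_0^t\omega_s^k\,ds+O\big(t^\alpha\omega_t^k\,\tau_t^{-\gamma}\big).
\end{equation}
For $k=2$ this is the assertion on $A_t$, since $t^\alpha\omega_t^2=e^{\tau_t}$ and
$\int_0^t\omega_s^2\,ds=e^{\tau_t}+O(1)$.

For $k=1$ we have $t^\alpha\omega_t=t^{\alpha/2}e^{\tau_t/2}$, so both assertions
on $P_t$ follow from (\ref{est}) once we know that
\[
U_t=\kappa\,t^\alpha\omega_t\big(1+O(1/\tau_t)\big).
\]
For $\alpha=1$ this is just $U_t=t$. For $\alpha<1$, differentiation gives
$(2t^\alpha\omega_t)'=\omega_t+\alpha t^{\alpha-1}\omega_t$ and
$(2t^{2\alpha-1}\omega_t)'\sim t^{\alpha-1}\omega_t$. Hence
\[
2t^\alpha\omega_t-U_t=\alpha\int_0^ts^{\alpha-1}\omega_s\,ds
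\sim2\alpha\,t^{2\alpha-1}\omega_t=O(t^\alpha\omega_t/\tau_t).
\]
\hfill$\square$

\end{document}
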